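# Characterizing the Symmetric Norms that Admit a Kernel Trick through Hierarchical Feature Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regularized learning with the exponentially large feature sets behind the all-subsets, polynomial, ANOVA and string kernels, and ask which regularizers allow it in polynomial time. We answer this question for all efficiently computable norms that are invariant under permutations and sign changes. The answer depends only on the values of the norm on 0/1 vectors, through an index that equals the conjugate exponent $q$ for the $\ell_p$-norm.

When the index is finite, we grow an ancestor-closed set of features and bound sums over their descendants without computing them. This yields polynomially many features that reproduce the full problem to any given relative accuracy, for arbitrary data and for all labels and losses at once. When the index is infinite, a version of the exponential time hypothesis rules out polynomial time. In particular, every $\ell_p$-norm with $p>1$ can be kernelized in time $n^{q/2+O(1)}$ in the number $n$ of observations, and under this hypothesis the exponent must be proportional to $q$. Tensor kernels require $q$ to be an even integer and have size of order $n^q$. The algorithm extends to multiple kernel learning with exponentially many kernels.

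## 1 Introduction

Kernel methods can fit a linear predictor over exponentially many features in polynomial time. They achieve this by fixing the regularizer to be the Euclidean norm, although other norms often describe the predictor better. Whether the computational benefit extends to other regularizers is a basic question, posed for example by Salzo et al. (2018).

Several partial answers are known. Tensor kernels handle the $\ell_p$-norm when $q=p/(p-1)$ is an even integer, by replacing the kernel matrix with a tensor of order $q$ (Salzo and Suykens, 2016; Salzo et al., 2018; Hibraj et al., 2020). For random features, Celentano et al. (2021) obtain tractability for all $p>1$ under distributional assumptions on the features, and NP-hardness for $p=1$. For multiple kernel learning, Afkanpour et al. (2013) sample among exponentially many kernels, with an additive guarantee that depends on the size of the sampled gradients. Khardon et al. (2005) show that simulating Winnow over all monotone conjunctions is #P-hard. To our knowledge, no polynomial-time algorithm with a relative guarantee on arbitrary data was known even for $p=3/2$, and no criterion separated tractable norms from intractable ones.

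In this paper we give such a criterion for symmetric norms. Informally, a kernel trick exists exactly when spreading a coefficient over $k$ times as many identical features lowers its cost by a power of $k$. Neither smoothness nor strict convexity is needed.

The algorithm builds on the hierarchical kernel learning of Bach (2009). That method keeps an active set closed under ancestors, and controls everything below its frontier by sums over descendants, which the product form of the kernel makes computable. Its cost is polynomial in the size of the active set, for which no general bound is given. For the norms studied here, the sums over descendants are not quadratic and have no closed form. We show in Section 3 that a quadratic test can nevertheless certify that the sum below a node is not much larger than the average sum at its depth. Certified nodes can be subsampled, which keeps the active set polynomial on every input.

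In Section 4 we prove that a single sample of features works for all norms with given growth parameters, and that the criterion is also necessary. The longer proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$, $1_k$ for the vector of $k$ ones, $A^+$ for the pseudo-inverse and $\preceq$ for the semidefinite order. Cardinalities, sums and uniform draws over a multiset count multiplicities. For a function $F$ and a multiset $U$, we write $F(U)=\sum_{v\in U}F(v)$.

## 2 Review of Regularized Learning with Many Features

### 2.1 Symmetric Norms and Duality

A norm $\Omega$ on finitely supported real sequences is *symmetric* if it is invariant under permutations and sign changes. We normalize it by $\Omega(1_1)=1$. Its dual $\Omega^*$ is also symmetric. Both norms are nondecreasing in the magnitude of each entry and lie between the $\ell_\infty$- and $\ell_1$-norms. Averaging over permutations gives

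$$h(k):=\Omega^*(1_k)=k/\Omega(1_k).$$

Thus $1/h(k)$ is the cost of a unit coefficient spread evenly over $k$ identical features. The function $h$ is nondecreasing, and $h(jk)\le j\,h(k)$.

Let $\Phi\in\mathbb R^{n\times N}$ contain the values of $N$ features at inputs $x_1,\dots,x_n$. Given a convex empirical risk $L:\mathbb R^n\to\mathbb R_+$ and $\lambda>0$, we consider

$$\min_{\theta\in\mathbb R^N}\ L(\Phi\theta)+\frac\lambda2\Omega(\theta)^2\ =\ \min_{u\in\mathbb R^n}\ L(u)+\frac\lambda2\|u\|_\Phi^2.\tag{1}$$

Here the *induced norm*, which is infinite outside the range of $\Phi$, is

$$\|u\|_\Phi=\min\{\Omega(\theta):\Phi\theta=u\}=\sup\{\alpha^\top u:\Omega^*(\Phi^\top\alpha)\le1\}.\tag{2}$$

The features enter only through this norm. In the Euclidean case it equals $(u^\top K^+u)^{1/2}$ on the range of $K=\Phi\Phi^\top$, which is the usual kernel trick.

### 2.2 Sequential Feature Maps

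We index features by words $w\in[m]^d$, with $m\ge2$, so that $N=m^d$. We write $\nu=\log_2(2N)$. A feature map is *sequential* if we are given $z_\varnothing\in\mathbb R^D$, $M_{k,c}\in\mathbb R^{D\times D}$ and $P\in\mathbb R^{n\times D}$ such that the columns of $\Phi$ are $\Phi_w=Pz_w$, where

$$z_v=M_{k,v_k}\cdots M_{1,v_1}z_\varnothing\qquad\text{for }v\in[m]^k.\tag{3}$$

All entries are rational, and the *input length* is their total bit length. Such maps underlie rational kernels (Cortes et al., 2004).

**Product features.** For $\phi_w(x)=\prod_k\phi_{k,w_k}(x)$, take $D=n$, $z_\varnothing=1_n$, $P=I$, and let $M_{k,c}$ be diagonal with entries $\phi_{k,c}(x_i)$. This covers the all-subsets kernel, the polynomial kernel with ordered monomials, and finite tensor-product bases. Weights that decay geometrically with the degree can be absorbed into the factors.

**ANOVA features.** To keep only products of exactly $r$ variables, add a counter to the state, so that $D=n(r+1)$. The other columns are zero and do not affect Eq. (2).

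**String features.** For gap-weighted subsequence counts in strings of length at most $r$, the state records the position of the last matched letter. Again $D=n(r+1)$.

We say that $\Omega$ **admits a kernel trick** if a randomized algorithm does the following. Given a sequential feature map, a rational $u$ and $\varepsilon\in(0,1)$, it returns $\|u\|_\Phi$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, in time polynomial in the input length (including $u$) and $1/\varepsilon$.

Two features of this definition differ from the Euclidean case. The algorithm sees the factors in Eq. (3), because $K$ alone does not determine the induced norm. It is also allowed to approximate. Already for $\Omega=\ell_\infty$ and $n=2$, the dual norm in Eq. (2) expresses the total variation distance between two product distributions, which is #P-hard to compute exactly (Bhattacharyya et al., 2023).

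### 2.3 Sampling Methods

Several of our tools were developed for matrices given explicitly. Sampling according to worst-case relative contributions is due to Langberg and Schulman (2010). Cohen et al. (2015) bound leverage scores using uniform subsamples. Musco et al. (2022) use leverage scores within random subsets to treat losses of polynomial growth, and our test in Section 3.2 is a variant of their idea. Analyzing symmetric norms through level sets follows Błasiok et al. (2017).

Alternating expansion and compression is familiar from coresets (Har-Peled and Mazumdar, 2004) and from the approximation of total variation distances (Feng et al., 2024). Leverage score sampling for tensor products (Woodruff and Zandieh, 2022) selects features in the Euclidean case.

## 3 Hierarchical Feature Sampling

We arrange the words of length at most $d$ in a tree, in which the children of a word extend it by one letter. The features are the leaves. We write $\mathrm D(v)$ for the set of leaves descending from $v$.

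### 3.1 Reduced Feature Matrices

A *reduced matrix* $\widehat\Phi\in\mathbb R^{n\times N}$ consists of columns of $\Phi$, with repetitions. It is stored as a list of distinct words with integer multiplicities. It is *$\varepsilon$-accurate* for $\Omega$ if

$$|\Omega^*(\widehat\Phi^\top\alpha)-\Omega^*(\Phi^\top\alpha)|\le\varepsilon\,\Omega^*(\Phi^\top\alpha)\qquad\text{for all }\alpha\in\mathbb R^n.\tag{4}$$

**Proposition 1 (Reduced problem).** *If $\widehat\Phi$ is $\varepsilon$-accurate, then for all $u$,*

$$(1-\varepsilon)\|u\|_{\widehat\Phi}\le\|u\|_\Phi\le(1+\varepsilon)\|u\|_{\widehat\Phi}.$$

*Moreover, if $\hat u$ minimizes $L(u)+\frac\lambda2\|u\|^2_{\widehat\Phi}$, then $\hat u=\Phi\theta$ for some $\theta$ whose objective in Eq. (1) is within a factor $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2$ of the minimum.*

**Proof.** The first claim follows from Eqs. (2) and (4). Since $L\ge0$, the full objective is everywhere between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$ times the reduced one. Take $\theta$ attaining $\|\hat u\|_\Phi$. ∎

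**Test inputs.** Test inputs can be listed among the $x_i$, with $L$ ignoring them. The reported predictions are then exactly those of a nearly optimal $\theta$. If an input arrives later, the enlarged matrix $\Phi'$ satisfies $\min_t\|(u,t)\|_{\Phi'}=\|u\|_\Phi$. Minimizing over $t$ with a new $\varepsilon'$-accurate matrix extends the predictions and multiplies their norm by at most $(1+\varepsilon')/(1-\varepsilon')$.

### 3.2 Certifying Sums over Descendants

Eq. (4) must hold even when cancellations make $\Phi^\top\alpha$ exponentially small. We therefore look for a test that is valid in all directions. Fix $q>0$ and set

$$g(t)=\min\{1,|t|^q\},\qquad b=16D,\qquad\Gamma=4\,b^{\max\{1,q/2\}}.$$

For $\beta\in\mathbb R^D$, define the sum over descendants

$$F_\beta(v)=\sum_{w\in\mathrm D(v)}g(\beta^\top z_w).$$

Let $U$ be a nonempty multiset of nodes of equal depth. A *block* consists of $b$ independent uniform draws $v_1,\dots,v_b$ from $U$. It *covers* $v\in U$ if

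$$z_vz_v^\top\preceq\sum_{j=1}^bz_{v_j}z_{v_j}^\top.$$

We write $\pi_U(v)$ for the probability that a block covers $v$.

**Lemma 2 (Most nodes are covered).** *At least half of the elements of $U$ satisfy $\pi_U(v)\ge3/4$.*

**Proof.** Draw $v_0,\dots,v_b$ independently from $U$. Let $Q=\sum_{j=0}^bz_{v_j}z_{v_j}^\top$ and $\tau_j=z_{v_j}^\top Q^+z_{v_j}$. The $\tau_j$ are exchangeable and sum to the rank of $Q$, so $\mathbb E\tau_0\le D/(b+1)$.

By the Cauchy–Schwarz inequality, $z_{v_0}z_{v_0}^\top\preceq\tau_0Q$. If $\tau_0\le1/2$, this gives $z_{v_0}z_{v_0}^\top\preceq Q-z_{v_0}z_{v_0}^\top$, so the other draws cover $v_0$. Hence

$$\mathbb E[1-\pi_U(v_0)]\le\mathbb P(\tau_0>1/2)\le1/8.$$

Markov's inequality completes the proof. ∎

**Proposition 3 (Certificate for all descendants).** *If $\pi_U(v)\ge1/4$, then $F_\beta(v)\le\Gamma F_\beta(U)/|U|$ for every $\beta\in\mathbb R^D$.*

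**Proof.** Fix a suffix $\omega$ that completes the nodes of $U$ to leaves, and put $t(v')=\beta^\top z_{v'\omega}$. By Eq. (3), $t(v')$ is a linear function of $z_{v'}$, and this function is the same for every $v'\in U$. A block covering $v$ therefore satisfies $\sum_jt(v_j)^2\ge t(v)^2$. We claim that it also satisfies

$$\sum_{j=1}^bg(t(v_j))\ge b^{1-\max\{1,q/2\}}\,g(t(v)).$$

If some $|t(v_j)|\ge1$, the left side is at least one and the claim holds. Otherwise the left side is $\sum_j|t(v_j)|^q$, which is at least $b^{1-\max\{1,q/2\}}\big(\sum_jt(v_j)^2\big)^{q/2}$.

Taking expectations over the block gives

$$\frac b{|U|}\sum_{v'\in U}g(t(v'))\ge\frac14\,b^{1-\max\{1,q/2\}}\,g(t(v)).$$

Summing over $\omega$ proves the result. ∎

The test uses only the states at the current depth. Its conclusion holds for exponentially many descendants and for all dual variables.

### 3.3 Sampling Algorithm

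The algorithm in Figure 1 descends the tree one level at a time. At each level, it repeatedly certifies at least half of the remaining nodes and replaces groups of certified nodes by random representatives. The retained nodes form an ancestor-closed set, and only their children are examined.

> **Input:** a sequential feature map, $q>0$, $\eta\in(0,1/2]$, $\delta\in(0,1)$.
>
> **Parameters:** $J=\lceil4\ln N\rceil$, $T=\lceil8\ln(2dJN/\delta)\rceil$ and
> $$S=\big\lceil96\,\Gamma d^2\eta^{-2}\big(4D\ln(2N)+\ln(8d/\delta)\big)\big\rceil.$$
>
> **Algorithm:** Let $U_0$ contain only the root. For $k=1,\dots,d$:
>
> 1. Let $U$ contain the $m$ children of each element of $U_{k-1}$, and let $O$ be empty.
> 2. While $|U|>S$:
>    - (a) Draw $T$ independent blocks from $U$. Let $A$ be the multiset of elements of $U$ covered by at least $T/2$ of them. If $|A|<|U|/2$, report failure and stop.
>    - (b) Let $\mu=\lceil|U|/S\rceil$. Taking $A$ in lexicographic order, form $\lfloor|A|/\mu\rfloor$ consecutive groups of $\mu$ elements. Remove these groups from $U$.
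>    - (c) Draw one uniform element from each group, independently, and add $\mu$ copies of it to $O$.
> 3. Let $U_k$ be the multiset sum of $O$ and $U$.
>
> **Output:** the multiset $U_d$ and the matrix $\widehat\Phi=(\Phi_w)_{w\in U_d}$.

*Figure 1: Hierarchical feature sampling. Multisets are stored as lists with multiplicities written in binary.*

**Running-time complexity.** Step 2 preserves the total number of elements, so $|U_k|=m^k$. Inside the loop, $\mu\le2|U|/S$ and $S\ge8$. Each completed round therefore removes at least $|A|-\mu\ge|U|/4$ elements, and at most $J$ rounds are started per level.

Each round creates at most $S$ groups. Hence $U_k$ has at most

$$R=(J+1)S$$

distinct elements. After $O(D^3)$ operations per block, a covering test costs $O(D^2)$. The total cost is $O(dJTmRD^2)$ arithmetic operations on rationals of polynomial length.

## 4 Theoretical Analysis

### 4.1 Preservation of Level Sets

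The basic guarantee does not refer to any regularizer. Let

$$H_\beta(v)=\big|\{w\in\mathrm D(v):|\beta^\top z_w|>1\}\big|,$$

so that $0\le H_\beta\le F_\beta$. The following theorem is proved in Appendix A.

**Theorem 4 (Level sets).** *With probability at least $1-\delta$, the algorithm does not fail and, for all $\beta\in\mathbb R^D$,*

$$|H_\beta(U_d)-H_\beta(\varnothing)|\le\eta\,F_\beta(\varnothing).$$

Rescaling $\beta$ gives the same statement at every threshold. A symmetric norm depends only on the numbers of entries above each threshold, so it remains to determine which norms tolerate errors of this size.

### 4.2 Sufficient Condition

For $q\ge1$, define

$$\Lambda_q(N)=\max_{1\le j\le k\le N}\Big(\frac kj\Big)^{1/q}\frac{h(j)}{h(k)}.$$

This quantity is at least one and is nonincreasing in $q$. We define the *index* of $\Omega$ as

$$q(\Omega)=\inf\big\{q\ge1:\ \exists C,\ \forall N,\ \Lambda_q(N)\le C(\log_22N)^C\big\},$$

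with $\inf\varnothing=\infty$. It resembles the Boyd indices of a symmetric space (Lindenstrauss and Tzafriri, 1979), but uses only 0/1 vectors and ignores polylogarithmic factors. Statements about evaluating the induced norm use the following assumption.

**(A1)** *Efficient norm:* given a vector as a list of rational values with binary multiplicities, $\Omega^*$ can be evaluated to $r$ bits in time polynomial in $r$ and the bit length of the list.

**Theorem 5 (Sufficient condition).** *Let $q\ge2$, $\Lambda\ge1$ and $\varepsilon,\delta\in(0,1)$. Run the algorithm with*

$$\eta=\frac1{2\ln N}\Big(\frac{\varepsilon}{\Lambda\nu}\Big)^q.$$

*With probability at least $1-\delta$, its output is $\varepsilon$-accurate simultaneously for all symmetric norms with $\Lambda_q(N)\le\Lambda$. The number of distinct columns is at most*

$$R=O\Big(D^{q/2+1}\,\nu^6\,(2\Lambda\nu/\varepsilon)^{2q}\,\ln(2/\delta)\Big).$$

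*Under (A1), $\|u\|_{\widehat\Phi}$ can then be computed within a factor $1\pm\varepsilon$ using $B$ evaluations of $\Omega^*$ on lists of at most $R$ values, and $RB$ further operations. Here $B$ is polynomial in the input length and $\log(1/\varepsilon)$, with degree independent of $q$.*

The proof is in Appendix B. The selected features do not depend on the labels, the loss or $\lambda$, and no assumption is made on the conditioning of $\Phi$.

**Multiple kernel learning.** Consider kernels $k_w=\prod_{i=1}^dk_{i,w_i}$, whose feature spaces may be infinite-dimensional, and suppose the kernel matrices of the factors are given. For a predictor $\sum_wf_w$, use the penalty $\Omega((\|f_w\|)_w)$. Eq. (2) then holds with $\Phi^\top\alpha$ replaced by the vector with entries $(\alpha^\top K_w\alpha)^{1/2}$. We define accuracy accordingly, and Proposition 1 is unchanged.

**Corollary 6 (Exponentially many kernels).** *For product kernels, the accuracy guarantee of Theorem 5 holds for a multiset containing*

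$$O\big(n^{\max\{2,q/2\}+2}\,\nu^6\,(2\Lambda\nu/\varepsilon)^{2q}\ln(2/\delta)\big)$$

*distinct kernels. For fixed $q$, it is found in time polynomial in the input length, $\Lambda$, $1/\varepsilon$ and $\log(1/\delta)$.*

The $\ell_r$-norm multiple kernel learning problem of Kloft et al. (2011) corresponds to $\Omega=\ell_{2r/(r+1)}$. For every fixed $r>1$, it therefore reduces to a problem with polynomially many kernels. This applies, for example, to the $2^d$ Gaussian kernels on all subsets of $d$ variables.

### 4.3 Necessary Condition

We use the randomized exponential time hypothesis (Impagliazzo et al., 2001), in the form that asserts hardness at all sufficiently large sizes.

**(A2)** *Exponential time hypothesis:* there is $\delta_0\in(0,1]$ such that no randomized algorithm running in time $O(2^{\delta_0r})$ decides 3-SAT with $r$ clauses, with error at most $1/3$, for infinitely many $r$.

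**Theorem 7 (Necessary condition).** *Assume (A1–2). Suppose that a randomized algorithm approximates $\|1_n\|_\Phi$ within a factor $1\pm1/2$, with probability at least $3/4$, for all $\pm1$-valued product features with $m=7$. If it runs in time $n^\gamma d^{O(1)}$ with $\gamma\ge1$, then*

$$\gamma\ge\delta_0\,q(\Omega)/6.$$

The proof is in Appendix C. The hard instances do not rely on exact interpolation. In one case a predictor of a given norm has zero loss. In the other, every predictor of up to four times that norm has hinge loss at least $1/2$ and mean squared error at least $1/4$.

### 4.4 Characterization

**Theorem 8 (Norms that admit a kernel trick).** *Let $\Omega$ be a symmetric norm satisfying (A1). If $q(\Omega)<\infty$, then $\Omega$ admits a kernel trick. Under (A2), the converse holds.*

**Proof.** If the index is finite, fix an integer $q\ge2$ and a constant $C$ such that $\Lambda_q(N)\le C\nu^C$ for all $N$. Since $\nu=1+d\log_2m$, Theorem 5 and Proposition 1, applied with accuracy $\varepsilon/4$ and $\delta=1/8$, give a polynomial-time algorithm. The converse follows from Theorem 7. ∎

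| Norm | $h(k)$ | Index |
|---|---|---|
| $\ell_p$, $1<p<\infty$ | $k^{1-1/p}$ | $p/(p-1)$ |
| Sorted $\ell_1$ with weights $j^{1/p}-(j-1)^{1/p}$, $1<p<\infty$ | $k^{1-1/p}$ | $p/(p-1)$ |
| Sum of the $r$ largest magnitudes (including $\ell_\infty$) | $k/\min\{k,r\}$ | $1$ |
| $\ell_1$, elastic net $\frac12(\ell_1+\ell_2)$, $r$-support norm | bounded | $\infty$ |
| Sorted $\ell_1$ with weights $1/\log_2(2j)$ | $\Theta(\log 2k)$ | $\infty$ |

*Table 1: Indices of some symmetric norms, with $r$ fixed. The second row is polyhedral and has the same index as the first.*

**The $\ell_p$-norms.** For $1<p\le2$ and $q=p/(p-1)$, we have $\Lambda_q=1$, and the cost of evaluating $\Omega^*$ is nearly linear in $R$. For product features, the total time is therefore $n^{q/2+O(1)}$ times a polynomial in the remaining parameters. For $p\ge2$, we use $q=2$. Compared with tensor kernels, the result is approximate, but it removes the restriction to even $q$ and halves the leading term of the exponent.

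**Role of the hypothesis.** Hardness at all large sizes is needed only for norms that behave irregularly across scales. If $h(k)=O(k^{1/q})$, our reduction works at every size, and the usual randomized exponential time hypothesis gives $\gamma\ge\delta_0q/6$. If $h$ is bounded, it gives NP-hardness under randomized reductions.

**The constant in the exponent.** For $\ell_p$, Appendix C shows that an exponent below $q/4$ would improve on meet-in-the-middle for the $k$-XOR problem.

For reduced matrices, the exponent $q/2$ is unavoidable, by a standard near-orthogonality argument. Take all $N=2^d$ parities on $n>8N^{2/q}\ln(4N)$ uniform points. By Hoeffding's inequality, with probability at least $1/2$, all distinct columns have correlation below $N^{-1/q}/2$ in magnitude. A reduced matrix omitting column $w$ then violates Eq. (4) with $\varepsilon=1/2$ at $\alpha=\Phi_w/n$.

## 5 Conclusion

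We have determined which efficiently computable symmetric norms admit a kernel trick on sequential feature maps. The positive result is unconditional, and the converse rests on (A2). The algorithm follows the hierarchical search of Bach (2009), with computed sums over descendants replaced by certified comparisons between them.

Several questions remain. For $\ell_p$, we have not closed the gap between the exponents $q/4$ and $q/2$. Our sample sizes are conservative, and we have not evaluated the method experimentally. Finally, norms built from overlapping groups are generally not symmetric, and their classification would have to account for how the groups relate to the feature map.

## Appendix A. Proof of Theorem 4

### A.1 Accuracy of the Tests

A test in step 2(a) *errs* if it accepts a node with $\pi_U(v)<1/4$ or rejects one with $\pi_U(v)\ge3/4$. Given the past, Hoeffding's inequality bounds the probability of an error on a given node by $e^{-T/8}$. There are at most $dJ$ rounds, each with at most $N$ distinct nodes. The probability that some test errs is thus at most $\delta/2$.

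If no test errs, the algorithm does not fail, by Lemma 2, and Proposition 3 applies to every accepted node.

### A.2 Error at One Level

**Lemma 9.** *Fix $\beta$, a level $k$ and $\xi\in(0,1]$. Let $G$ be either $F_\beta$ or $H_\beta$. Conditionally on $U_{k-1}$, the probability that no test errs at level $k$ and*

$$|G(U_k)-G(U_{k-1})|>\xi F_\beta(U_{k-1})$$

*is at most $2\exp(-\xi^2S/(6\Gamma))$.*

**Proof.** Put $f=F_\beta(U_{k-1})$. Replacing a node by its children preserves both $F_\beta$ and $H_\beta$. If $f=0$, all the quantities vanish, so assume $f>0$.

The groups at level $k$ are determined by $U_{k-1}$ and the blocks. They do not depend on the draws in step 2(c). Condition on the blocks, and suppose that no test errs.

For the $i$-th group, let $Y_i$ be its size times the value of $G$ at its representative. The $Y_i$ are independent, and $\mathbb EY_i$ is the sum of $G$ over the group. Hence

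$$G(U_k)-G(U_{k-1})=\sum_i(Y_i-\mathbb EY_i),\qquad\sum_i\mathbb EY_i\le f.$$

Let $U$ be the multiset at the start of the round in which group $i$ was formed. Since $F_\beta(U)\le f$, Proposition 3 gives

$$0\le Y_i\le\frac{2|U|}S\cdot\frac{\Gamma F_\beta(U)}{|U|}\le\frac{2\Gamma f}S=:y.$$

The total variance is therefore at most $yf$. Bernstein's inequality bounds the probability of the deviation by

$$2\exp\Big(-\frac{\xi^2f^2}{2yf+2y\xi f/3}\Big)\le2\exp\Big(-\frac{\xi^2f}{3y}\Big)=2\exp\Big(-\frac{\xi^2S}{6\Gamma}\Big).\qquad∎$$

### A.3 All Levels and All Directions

Set $\xi=\eta/(4d)$ and fix $\beta$. If none of the $2d$ deviations in Lemma 9 occurs, then $F_\beta(U_k)\le(1+\xi)^kF_\beta(\varnothing)\le2F_\beta(\varnothing)$ for all $k$. Summing the errors in $H_\beta$ gives

$$|H_\beta(U_d)-H_\beta(\varnothing)|\le2d\xi F_\beta(\varnothing)=\frac\eta2F_\beta(\varnothing).\tag{5}$$

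The probability that no test errs and Eq. (5) fails is at most $4d\exp(-\eta^2S/(96\Gamma d^2))$.

The left side of Eq. (5) depends on $\beta$ only through the set

$$W(\beta)=\{w\in[m]^d:|\beta^\top z_w|>1\},$$

and it vanishes when this set is empty. Each such set is a union of two subsets cut out of the points $z_w$ by halfspaces. Halfspaces in $\mathbb R^D$ have VC dimension $D+1$. By the Sauer–Shelah lemma, there are at most $(N+1)^{2D+2}\le(2N)^{4D}$ sets $W(\beta)$.

For each nonempty set $W$ of this form, the infimum of $F_\beta(\varnothing)$ over $\{\beta:W(\beta)=W\}$ is at least one. Choose a vector $\beta_W$ in this family whose value is at most twice the infimum. These choices do not depend on the algorithm's randomness.

By the choice of $S$ and a union bound, with probability at least $1-\delta$, no test errs and Eq. (5) holds for every $\beta_W$. For any $\beta$ with $W(\beta)=W\ne\varnothing$, the error is then at most

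$$\frac\eta2F_{\beta_W}(\varnothing)\le\eta F_\beta(\varnothing).\qquad∎$$

## Appendix B. Proofs of Theorem 5 and Corollary 6

### B.1 From Level Sets to Norms

For a vector $a$, let $n_a(s)$ be the number of its entries with magnitude greater than $s$.

**Lemma 10.** *Let $N\ge2$, $0<\eta\le1/2$ and $\Lambda_q(N)\le\Lambda$. Suppose that $a,\hat a\in\mathbb R^N$ satisfy*

$$|n_{\hat a}(s)-n_a(s)|\le\eta\sum_{k=1}^N\min\{1,|a_k/s|^q\}\qquad\text{for all }s>0.\tag{6}$$

*Then $|\Omega^*(\hat a)-\Omega^*(a)|\le\Lambda\nu(2\eta\ln N)^{1/q}\,\Omega^*(a)$.*

**Proof.** If $a=0$, Eq. (6) gives $\hat a=0$. Otherwise, rescale both vectors so that $\Omega^*(a)=1$, and order the entries of $a$ by decreasing magnitude. Monotonicity of the norm gives $|a_k|\le1/h(k)$.

Put $\rho=\Lambda(2\eta\ln N)^{1/q}$, and define the nonincreasing vector $\Delta\in\mathbb R^N$ by $\Delta_j=\rho/h(j)$. We claim that

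$$|n_{\hat a}(s)-n_a(s)|\le n_\Delta(s)\qquad\text{for all }s>0.\tag{7}$$

Let $j$ be the left side, and assume $j\ge1$. Bound the first $j$ terms in Eq. (6) by one. For $k>j$, use $h(k)\ge h(j)(k/j)^{1/q}/\Lambda$. We obtain

$$j\le\eta j+\frac{\eta j\Lambda^q}{(s\,h(j))^q}\sum_{k=j+1}^N\frac1k<\frac j2+\frac{\eta j\Lambda^q\ln N}{(s\,h(j))^q}.$$

This rearranges to $s<\Delta_j$. Thus $n_\Delta(s)\ge j$, which proves Eq. (7).

By Eq. (7), the sorted magnitudes of $\hat a$ are dominated entrywise by those of the concatenation $(a,\Delta)$. Hence $\Omega^*(\hat a)\le\Omega^*(a)+\Omega^*(\Delta)$. The same holds with $a$ and $\hat a$ exchanged. Finally, splitting the indices into dyadic intervals gives

$$\Omega^*(\Delta)\le\sum_{i=0}^{\lfloor\log_2N\rfloor}\Delta_{2^i}\,h(2^i)\le\rho\nu.\qquad∎$$

### B.2 Proof of Theorem 5

**Accuracy.** The prescribed $\eta$ is at most $1/2$, because $N\ge2$ and $\nu\ge2$. Suppose that the event of Theorem 4 holds. Given $\alpha$, let $a=\Phi^\top\alpha$ and $\hat a=\widehat\Phi^\top\alpha$. Taking $\beta=P^\top\alpha/s$ gives Eq. (6), and Lemma 10 gives Eq. (4). The event does not depend on $\Omega$.

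**Size.** Substitute $\Gamma=4^{q+1}D^{q/2}$ and the value of $\eta$ into $R=(J+1)S$, and use $d\le\nu$.

**Evaluating the induced norm.** We use the following result (Grötschel et al., 1988, Section 4.3). Suppose that a convex body contains a known ball, lies in another known ball, and has an approximate membership oracle. Then a rational linear function can be approximately maximized over it in oracle time polynomial in the dimension, the bit length of the data and the number of bits of precision.

Choose a basis of the range of $\widehat\Phi$ among its columns, and let $r\le n$ be its size. If $u$ is outside this range, return infinity, and if $u=0$, return zero. Otherwise let $c$ and $c_w$ be the coordinates of $u$ and $\Phi_w$ in this basis. They have polynomial bit length. By Eq. (2),

$$\|u\|_{\widehat\Phi}=\max\big\{\zeta^\top c:\ \zeta\in\mathbb R^r,\ \Omega^*\big((\zeta^\top c_w)_{w\in U_d}\big)\le1\big\}.$$

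The feasible set lies in $[-1,1]^r$, since the coordinate vectors occur among the $c_w$. It contains the Euclidean ball of radius $r_0=1/(N\max_w\|c_w\|_2)$ around zero. The optimum is at least $r_0\|c\|_2$, so polynomially many bits of precision give relative error $\varepsilon$. Each membership query needs at most $R$ inner products and one evaluation of $\Omega^*$. ∎

### B.3 Proof of Corollary 6

The matrix $K_w$ is the entrywise product of the kernel matrices of its factors. Thus $z_w=\operatorname{vec}(K_w)$ has the form (3) with $D=n^2$. Run the algorithm with exponent $q/2$ and the value of $\eta$ from Theorem 5.

Let $a_w=(\alpha^\top K_w\alpha)^{1/2}$ and $\beta=\operatorname{vec}(\alpha\alpha^\top)/s^2$. Then $\beta^\top z_w=(a_w/s)^2$, so Theorem 4 gives Eq. (6) with exponent $q$, and Lemma 10 applies. The size bound follows from $\Gamma=4(16n^2)^{\max\{1,q/4\}}$, and the time bound follows from Section 3.3. ∎

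## Appendix C. Proof of Theorem 7

### C.1 Reduction from the XOR Problem

In the XOR problem, we are given vectors $e_{k,c}\in\mathbb F_2^E$ for $k\in[d_1]$ and $c\in[m]$. We must decide whether $\sum_ke_{k,w_k}=0$ for some $w\in[m]^{d_1}$.

A 3-SAT formula with $d_1$ clauses reduces to this problem with $m=7$ and $E\le3d_1$. Let $c$ range over the satisfying assignments of clause $k$, with repetitions if there are fewer than seven. Create one coordinate for each variable and each pair of consecutive clauses containing it. In this coordinate, $e_{k,c}$ is the value assigned to the variable if $k$ is one of the two clauses, and zero otherwise. The sum vanishes exactly when the chosen assignments agree.

Given an XOR instance, choose $d_2\ge0$ and

$$\rho\ge\frac{h(m^{d_1+d_2})}{h(m^{d_2})},\qquad n=\lceil128\rho^2\ln(40m^{d_1})\rceil,\qquad r=\frac1{h(m^{d_2})}.$$

Draw $x_1,\dots,x_n$ independently and uniformly from $\mathbb F_2^E$. Use product features of depth $d=d_1+d_2$, with

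$$\phi_{k,c}(x)=(-1)^{\langle e_{k,c},x\rangle}\ \text{ for }k\le d_1,\qquad\phi_{k,c}(x)=1\ \text{ for }k>d_1.$$

The last $d_2$ levels repeat every feature $m^{d_2}$ times.

**Lemma 11.** *If the XOR instance has a solution, then $\|1_n\|_\Phi\le r$. Otherwise, with probability at least $0.95$,*

$$\frac1n1_n^\top\Phi\theta\le\frac{\Omega(\theta)}{8r}\qquad\text{for all }\theta,$$

*and in particular $\|1_n\|_\Phi\ge8r$.*

**Proof.** A solution gives $m^{d_2}$ columns equal to $1_n$. Spreading a unit coefficient evenly over them costs $r$.

If there is no solution, every column consists of independent uniform signs. There are at most $m^{d_1}$ distinct features. By Hoeffding's inequality, all column means have magnitude at most $1/(8\rho)$, except with probability at most

$$2m^{d_1}\exp(-n/(128\rho^2))\le0.05.$$

On this event, $\Omega^*(\Phi^\top1_n/n)\le h(m^d)/(8\rho)\le1/(8r)$. ∎

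In the second case, every $\theta$ with $\Omega(\theta)\le4r$ has mean prediction at most $1/2$. With all labels equal to one, Jensen's inequality gives the loss bounds stated in Section 4.3.

### C.2 Choice of Scale

Suppose that $\gamma<\delta_0q(\Omega)/6$. Fix a rational $q$ with $6\gamma/\delta_0\le q<q(\Omega)$, and fix a small constant $\sigma>0$.

By the definition of the index, for every integer $C\ge1$ there are $j\le k$ such that

$$\kappa^{1/q}\,\frac{h(j)}{h(k)}>C(\log_22k)^C,\qquad\text{where }\kappa=k/j.$$

Since $h(j)\le h(k)$ and $q\ge1$, this implies

$$h(k)/h(j)\le\kappa^{1/q},\qquad\kappa\ge C,\qquad\log_22k\le\kappa^{1/C}.$$

Let $d_1=\lfloor\log_7\kappa\rfloor$ and $d_2=\lfloor\log_7j\rfloor$. Then $7^{d_1+d_2}\le k$ and $h(j)\le7h(7^{d_2})$. Moreover $d_2\le7^{(d_1+1)/C}$. Letting $C$ grow, we find infinitely many $d_1$ for which some $d_2$ satisfies

$$d_2\le2^{\sigma d_1},\qquad\frac{h(7^{d_1+d_2})}{h(7^{d_2})}\le49\cdot7^{d_1/q}.\tag{8}$$

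### C.3 The Resulting Algorithm for 3-SAT

Given a formula with $d_1$ clauses, use (A1) to compute the ratio in Eq. (8), within one percent, for each $d_2\le2^{\sigma d_1}$. Choose a $d_2$ for which the computed ratio is at most $50\cdot7^{d_1/q}$. If there is none, answer arbitrarily. By Eq. (8), the search succeeds for infinitely many $d_1$.

Apply Lemma 11 with $\rho=60\cdot7^{d_1/q}$, and run the assumed approximation algorithm. With probability at least $0.7$, its output is at most $3r/2$ for a satisfiable formula and at least $4r$ for an unsatisfiable one. Computing $r$ within one percent lets us distinguish these cases.

Here $n=O(d_17^{2d_1/q})$. Since $\gamma/q\le\delta_0/6$ and $2\log_27<5.62$, the total time is

$$n^\gamma\,(d_1+2^{\sigma d_1})^{O(1)}\le2^{0.94\,\delta_0d_1}\,(d_1+2^{\sigma d_1})^{O(1)}.$$

The implicit exponent does not depend on $\sigma$. For small enough $\sigma$, this contradicts (A2) and proves Theorem 7. ∎

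### C.4 Norms with Regular Growth

If $h(k)=O(k^{1/q})$, take $d_2=0$, $r=1$ and $\rho=O(m^{d_1/q})$. The reduction then works for every $d_1$, without evaluating the norm. If $h$ is bounded, then $n=O(d_1)$ for $m=7$, and the reduction runs in polynomial time.

For $\ell_p$, an algorithm with time $n^\gamma(md)^{O(1)}$ and $\gamma\ge1$ would solve the XOR problem with a fixed number $d_1$ of lists in time $m^{2\gamma d_1/q+O(1)}E^{O(1)}$. If $\gamma<q/4$, this improves on the meet-in-the-middle exponent $\lceil d_1/2\rceil$ for all large $d_1$.
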